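# A Short Proof of the Confidential Capacity Region of the Pure-Loss Bosonic Broadcast Channel with Coherent-State Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pereg, Ferrara, and Bloch characterized the capacity region of the pure-loss bosonic broadcast channel with a common message, a confidential message, and a shared key. Their model uses coherent-state encoding, and their theorem assumes the strong minimum output-entropy conjecture. We give a short proof that needs no conjecture, and we correct a misprint in the formula for transmissivity $\eta<\frac12$. The direct part follows from one operator Jensen inequality, without discretization or rate splitting. One converse covers all transmissivities. Its entropy inequality is proved here for finite-energy mixtures of coherent states, by means of a finite-dimensional least-squares problem. For arbitrary input states, the same converse holds under the original conjecture.

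## I. Introduction

A transmitter that serves two users may need to send one message to both, and a second message that only one of them can read. Csiszár and Körner [1] found the optimal rates for classical channels. A pre-shared key is a further source of secrecy [2], and Yamamoto [3] combined it with wiretap coding. Regularized formulas are known in finite dimensions for the quantum wiretap channel [4], [5] and for the quantum broadcast channel with confidential messages [6].

The basic optical model is a beam splitter that directs a fraction $\eta$ of Alice's light to Bob and the rest to Eve. Guha, Shapiro, and Erkmen [7] reduced the converse for its broadcast capacity region to a conjecture on output entropy. Pereg, Ferrara, and Bloch [8, Theorem 6] determined the key-assisted confidential capacity region under that conjecture. Their direct part starts from the finite-dimensional theorem of [6], adds the key by rate splitting, and passes to infinite dimensions by a limiting argument. In 2026, the conjecture was obtained for finite-energy states from the entropy photon-number inequality [9], whose proof is long.

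In this paper, we prove the capacity theorem of [8] from textbook facts. For the direct part, a single inequality for sums of random projections gives both reliability and strong secrecy in Fock space. For the converse, we observe that the coding model of [8] only produces mixtures of coherent states. For these states, we prove the entropy inequality by an estimation argument, modeled on the classical single-crossing method of Guo, Wu, Shamai, and Verdú [10]. We do not treat the key-agreement and layered-secrecy results of [8].

## II. Definitions and Related Work

### A. Notation, States, and Standard Facts

Logarithms are natural. On $n$ modes, $a_1,\dots,a_n$ are the annihilation operators and $\hat n=\sum_j a_j^\dagger a_j$. For $z\in\mathbb C^n$, $D(z)$ is the displacement operator and $|z\rangle=D(z)|0\rangle$ is the coherent state. Thus $a_j|z\rangle=z_j|z\rangle$, and $(a_j-z_j)^\dagger|z\rangle$ is a unit vector. Distinct coherent states are linearly independent and are never orthogonal.

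We write $c\sim\mathcal N(x)$ if $c\in\mathbb C^n$ has independent centered circular Gaussian coordinates with $\mathbb E|c_j|^2=x$. Then $\tau_x=\mathbb E|c\rangle\langle c|$ is the $n$-mode thermal state. Its entropy is $ng(x)$, where $g(x)=(x+1)\log(x+1)-x\log x$. Define

$$
\varphi(x)=xg'(x)=\int_0^1\frac{x}{x+s}\,ds,\qquad\text{so that}\qquad x\varphi'(x)=\varphi(x)-\frac{x}{x+1}. \tag{1}
$$

The function $\varphi$ maps $(0,\infty)$ onto $(0,1)$ with $\varphi'>0$. We set $\varphi(0)=0$.

Besides Fano's inequality, data processing, and concavity of entropy, we use three standard facts.

- **(F1)** States with $\operatorname{Tr}\rho\hat n\le nx$ satisfy $H(\rho)\le ng(x)$, and $H$ is trace-norm continuous on this set [11].
- **(F2)** If $0\le\Lambda\le1$ and $\operatorname{Tr}\Lambda\rho\ge1-\varepsilon$, then $\|\rho-\sqrt\Lambda\rho\sqrt\Lambda\|_1\le2\sqrt\varepsilon$ [12].
- **(F3)** The functions $-1/(1+u)$ and $\log(1+u)$ are operator monotone and operator concave on $[0,\infty)$ [13].

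### B. Bosonic Broadcast Channel

A beam splitter of transmissivity $\kappa\in[0,1]$ with a vacuum port acts on $n$ modes as the isometry

$$
U_\kappa|z\rangle=|\sqrt\kappa\,z\rangle\otimes|\sqrt{1-\kappa}\,z\rangle. \tag{2}
$$

Its first marginal is the loss channel $\mathcal L_\kappa$, and $\mathcal L_\kappa\circ\mathcal L_{\kappa'}=\mathcal L_{\kappa\kappa'}$. The broadcast channel is $U_\eta$. Its outputs are $B^n$ for Bob and $E^n$ for Eve.

### C. Confidential Coding with a Shared Key

A *string of rate $R$* consists of $\lfloor nR/\log2\rfloor$ uniformly random bits.

**Definition 1.** The common message $M_0$, the confidential message $M_1$, and the key $K$ are independent strings of rates $R_0$, $R_1$, and $R_K$. In a *coherent-state code*, Alice uses $(M_0,M_1,K)$ and private randomness to select $\alpha\in\mathbb C^n$ with $|\alpha|^2\le nN_A$, and she sends $|\alpha\rangle$. Bob estimates $(M_0,M_1)$ from $(B^n,K)$. Eve estimates $M_0$ from $E^n$.

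A pair $(R_0,R_1)$ is achievable if there are codes whose average error probability and leakage $I(M_1;E^n|M_0)$ both tend to zero as $n\to\infty$. The capacity region $\mathcal C$ is the closure of the set of achievable pairs. Communication without a key is the case $R_K=0$.

**Remark 1.** This is the bosonic model of [8]. We have made Alice's randomization explicit. In [8], it appears in the coding scheme as a random choice within a bin. We also consider *general codes*, in which Alice may send arbitrary states whose average has mean photon number at most $nN_A$.

### D. Related Work

The hypothesis of [8] is the following statement.

**Conjecture 1** (see [7]). For every $n$-mode state $\rho$, every $x\ge0$, and every $\kappa\in[0,1]$,

$$
H(\rho)=ng(x)\quad\Longrightarrow\quad H(\mathcal L_\kappa(\rho))\ge ng(\kappa x). \tag{3}
$$

De Palma, Trevisan, and Giovannetti [14] proved (3) for one mode. Beigi and Mehrabi [15] proved multimode analogues for additive noise and for attenuators in the heating range, which does not cover (3). The OpenAI manuscript [9] proves the entropy photon-number inequality, and hence (3) for all finite-energy states. None of these results is used in our proofs.

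## III. Main Results: Confidential Communication with a Shared Key

### A. Output Entropy

**Theorem 1.** Implication (3) holds for every $n$ and every state $\rho=\mathbb E|\alpha\rangle\langle\alpha|$, where $\alpha$ is a random vector in $\mathbb C^n$ with $\mathbb E|\alpha|^2<\infty$.

The coordinates of $\alpha$ may be arbitrarily dependent. Appendix A contains the proof.

### B. Capacity Region

**Theorem 2.** Let $0\le\eta\le1$, $N_A>0$, $R_K\ge0$, and $\mu=\min(\eta,1-\eta)$. The capacity region for coherent-state codes is

$$
\mathcal C=\bigcup_{0\le\beta\le1}\left\{(R_0,R_1)\in\mathbb R_+^2:\;
\begin{aligned}
R_0&\le g(\mu N_A)-g(\mu\beta N_A)\\
R_1&\le g(\eta\beta N_A)-g(\mu\beta N_A)+R_K\\
R_1&\le g(\eta\beta N_A)
\end{aligned}\right\}. \tag{4}
$$

If Conjecture 1 holds for finite-energy states, then general codes have the same capacity region.

**Remark 2.** For $\eta\ge\frac12$, (4) is exactly the region of [8, Theorem 6]. For $\eta<\frac12$, it reads

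$$
R_0\le g(\eta N_A)-g(\eta\beta N_A),\qquad R_1\le\min\{g(\eta\beta N_A),R_K\}.
$$

The statement in [8] has $1-\eta$ in place of $\eta$ in this bound on $R_0$. That is a misprint: at $\beta=0$, it would let Bob decode at a rate above his capacity $g(\eta N_A)$. The inner bound in [8, Theorem 4], at zero noise, agrees with (4).

The direct part is proved in Appendix B. The converse below condenses the arguments of [7], [8], and [16].

*Converse proof.* If $\eta=0$, Bob receives the vacuum and both rates are zero. Let $\eta>0$, and consider codes with vanishing error and with leakage $\delta_n\to0$. All entropies below are finite by (F1).

Let $W$ be the weaker output: $W=E^n$ if $\eta\ge\frac12$, and $W=B^n$ otherwise. Its state is obtained from Bob's by $\mathcal L_\kappa$ with $\kappa=\mu/\eta$. It is also obtained from Eve's by a loss channel. It has three properties.

1. $M_0$ can be decoded from $(W,K)$.
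2. $I(M_1;W|M_0)\le\delta_n$, by data processing.
3. $H(B^n)\ge H(W)$ for every finite-energy input state.

To see the third when $W=E^n$, let $X$ index a spectral decomposition of the input. Then $H(B^n|X)=H(E^n|X)$ by purity, and $I(X;B^n)\ge I(X;E^n)$ by data processing.

Put $T=(M_0,K)$. By (F1), there is $\beta\in[0,1]$ with $H(B^n|T)=ng(\eta\beta N_A)$. We claim that

$$
H(W|T)\ge ng(\mu\beta N_A). \tag{5}
$$

For each value of $T$, Bob's state is a mixture of coherent states, so it satisfies (3) by Theorem 1. For general codes, use Conjecture 1 at this point. Averaging over $T$ gives (5), because $h\mapsto g(\kappa g^{-1}(h))$ is convex. Indeed, its slope at $h=g(x)$ is $\varphi(\kappa x)/\varphi(x)$. This slope is nondecreasing in $x$, since by (1) the function

$$
\frac{x\varphi'(x)}{\varphi(x)}=1-\Big(\int_0^1\frac{x+1}{x+s}\,ds\Big)^{-1}
$$

is decreasing.

Fano's inequality now gives

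$$
\begin{aligned}
nR_0-o(n)&\le I(M_0;W|K)\le H(W)-H(W|T)\le ng(\mu N_A)-ng(\mu\beta N_A),\\
nR_1-o(n)&\le I(M_1;B^n|T)=ng(\eta\beta N_A)-H(B^n|T,M_1).
\end{aligned}
$$

The last entropy is nonnegative, which yields the third bound in (4). The second bound follows from

$$
\begin{aligned}
H(B^n|T,M_1)&\ge H(W|T,M_1)\ge H(W|M_0,M_1)-nR_K\\
&\ge H(W|M_0)-\delta_n-nR_K\ge ng(\mu\beta N_A)-\delta_n-nR_K.
\end{aligned}
$$

The four steps use property 3, the bound $H(K)\le nR_K$, property 2, and (5). Finally, let $n\to\infty$ along a subsequence on which $\beta$ converges. ∎

## IV. Discussion

### A. Comparison with Earlier Proofs

| Step | Proof through [8] and [9] | Present proof |
|---|---|---|
| Reliability and secrecy | Coding theorem of [6], then discretization | Inequality (12), applied in Fock space |
| Use of the key | Rate splitting | The key is added to a codeword index |
| Converse | Written out for $\eta\ge\frac12$ | One argument for all $\eta$ |
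| Entropy inequality | Assumed in [8]; proved in [9] by an interpolation theorem and regularized minimization | Least squares in finite dimensions |

A reader who grants Conjecture 1, as [8] does, needs only Section III-B and Appendix B.

### B. The Minimum Output-Entropy Conjecture

Theorem 1 is less general than the result of [9], and we do not reprove the conjecture for arbitrary states. Our argument needs a random amplitude, whose probability law makes the three terms in (6) nonnegative. The coding model of [8] supplies exactly this. For general codes, the hypothesis in the last sentence of Theorem 2 is supplied by [9].

## Appendix A: Proof of Theorem 1

We express the derivative of the entropy through estimation errors, and show that it crosses its thermal counterpart at most once. This plan comes from the classical theory [17], [10]. The cost function below is a weighted version of Personick's [18]. Its weights, and their integral over $s$, are familiar from monotone metrics [19] and also occur in [9]. The additional point here is that one quantity, $V_+$, controls the variation of the error in both the signal strength and the weight.

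We may assume that $\alpha$ takes finitely many values. Otherwise, choose finitely-valued $\alpha_m\to\alpha$ with $|\alpha_m|\le|\alpha|$. The input and output states then converge in trace norm, and their entropies converge by (F1). We may also assume that $\alpha$ is not constant, since (3) is trivial for $x=0$.

For $\lambda>0$, put

$$
z=\sqrt\lambda\,\alpha,\qquad\rho_\lambda=\mathbb E|z\rangle\langle z|,\qquad h(\lambda)=\tfrac1nH(\rho_\lambda).
$$

The support $\mathcal S$ of $\rho_\lambda$ is the span of the vectors $|z\rangle$. It is invariant under every $a_j$, and its dimension is finite and independent of $\lambda$.

### A. A least-squares problem

For $s\in[0,1]$ and bounded operators $Y=(Y_1,\dots,Y_n)$, define

$$
C(Y)=\frac1n\sum_j\mathbb E\Big[s\big\|(Y_j-z_j)^\dagger|z\rangle\big\|^2+(1-s)\big\|(Y_j-z_j)|z\rangle\big\|^2\Big].
$$

Let $y_j=\langle z|Y_j|z\rangle$. Separating the components along $|z\rangle$ gives

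$$
C(Y)=b+sV_++(1-s)V_-, \tag{6}
$$

where

$$
b=\frac1n\sum_j\mathbb E|y_j-z_j|^2,\qquad V_+=\frac1n\sum_j\mathbb E\big\|(Y_j-y_j)^\dagger|z\rangle\big\|^2,
$$

and $V_-$ is defined like $V_+$ without the adjoint.

Take an eigenbasis of $\rho_\lambda$ with eigenvalues $p_k$, and write $a^j_{lk}$ and $Y^j_{lk}$ for the matrix entries. With $d_{lk}=sp_l+(1-s)p_k$, the identity $\mathbb E\,z_j|z\rangle\langle z|=a_j\rho_\lambda$ gives

$$
nC(Y)=\sum_{j,k,l}\Big[d_{lk}|Y^j_{lk}|^2-2p_k\operatorname{Re}\big(Y^j_{lk}\overline{a^j_{lk}}\big)+p_k|a^j_{lk}|^2\Big].
$$

Here $p_ka^j_{lk}=0$ unless both basis vectors lie in $\mathcal S$. Hence $C$ is minimized by $Y^j_{lk}=p_ka^j_{lk}/d_{lk}$ on $\mathcal S$, with all other entries zero. From now on, $Y$, $b$, and $V_\pm$ refer to this minimizer, and $k,l$ index the basis of $\mathcal S$. The minimum equals $s\,v(s,\lambda)$, where

$$
v(s,\lambda)=\frac1n\sum_{j,k,l}|a^j_{lk}|^2\,\frac{p_k(p_l-p_k)}{d_{lk}}=\frac1n\sum_j\operatorname{Tr}\rho_\lambda[Y_j,a_j^\dagger]. \tag{7}
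$$

The function $v$ is smooth on $[0,1]\times(0,\infty)$. To see this, apply Gram–Schmidt to the vectors $|z\rangle$. In the resulting basis, $\rho_\lambda$ and $a_j|_{\mathcal S}$ have smooth matrices, and $Y_j$ solves the invertible linear system $s\rho_\lambda Y_j+(1-s)Y_j\rho_\lambda=a_j\rho_\lambda$.

Moreover, $0<v<1$ for $0<s<1$. Zero cost would give $Y_j|z\rangle=z_j|z\rangle$ and $Y_j^\dagger|z\rangle=\bar z_j|z\rangle$, which would make distinct coherent states orthogonal. For the upper bound, the compressions of $(1-\varepsilon)a_j$ to $\mathcal S$ have cost at most $\varepsilon^2\mathbb E|z|^2/n+s(1-\varepsilon)^2$ by (6). This is less than $s$ for small $\varepsilon>0$.

### B. The derivative of the entropy

Differentiating $|z\rangle=e^{-|z|^2/2}\exp(\sum_jz_ja_j^\dagger)|0\rangle$ gives

$$
\lambda\frac{d\rho_\lambda}{d\lambda}=\sum_j\Big[\tfrac12\big(a_j^\dagger a_j\rho_\lambda+\rho_\lambda a_j^\dagger a_j\big)-a_j\rho_\lambda a_j^\dagger\Big].
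$$

Since the rank is constant, $nh'=-\sum_k(d\rho_\lambda/d\lambda)_{kk}\log p_k$. Also, $\int_0^1(p_l-p_k)\,d_{lk}^{-1}\,ds=\log(p_l/p_k)$. Therefore

$$
\lambda h'(\lambda)=\frac1n\sum_{j,k,l}|a^j_{lk}|^2p_k\log\frac{p_l}{p_k}=\int_0^1v(s,\lambda)\,ds=:\varphi(N(\lambda)). \tag{8}
$$

The integral lies in $(0,1)$, so the last equality defines a smooth function $N(\lambda)>0$. We will show that $N(\lambda)/\lambda$ is nonincreasing.

### C. A differential inequality

We claim that, for $0<s<1$,

$$
v-\lambda\,\partial_\lambda v\;\ge\;V_+\;\ge\;\max\{v^2,\ \partial_s(sv)\}. \tag{9}
$$

First, $\langle z|[Y_j,a_j^\dagger]|z\rangle=\langle z|(Y_j-y_j)(a_j-z_j)^\dagger|z\rangle$. Thus (7) and the Cauchy–Schwarz inequality give $v^2\le V_+$.

Second, use the same $Y$ as a trial solution at weight $s+\varepsilon$. By (6), the minimum increases by at most $\varepsilon(V_+-V_-)$. Hence $\partial_s(sv)\le V_+$.

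Third, let $0<\kappa<1$. At parameter $\lambda/\kappa$, the amplitude is $z'=z/\sqrt\kappa$. Use the trial operators

$$
Y_j'=\kappa^{-1/2}\,U_\kappa^\dagger(Y_j\otimes1)U_\kappa .
$$

Their means in $|z'\rangle$ are $y_j'=y_j/\sqrt\kappa$, so the first term in (6) becomes $b/\kappa$. We check that $V_\pm$ do not increase. Write $z''=\sqrt{1-\kappa}\,z'$. By (2),

$$
U_\kappa D(z')=\big(D(z)\otimes D(z'')\big)U_\kappa,\qquad(1\otimes\langle0|)\,U_\kappa=\kappa^{\hat n/2}.
$$

With $\xi=(Y_j-y_j)|z\rangle$, it follows that

$$
(Y_j'-y_j')|z'\rangle=\kappa^{-1/2}U_\kappa^\dagger\big(\xi\otimes|z''\rangle\big)=D(z')\,\kappa^{(\hat n-1)/2}D(z)^\dagger\xi.
$$

Since $\xi\perp|z\rangle$, the vector $D(z)^\dagger\xi$ has no vacuum component. The right side therefore has norm at most $\|\xi\|$. The same argument applies to $Y_j^\dagger$. Consequently,

$$
s\,v(s,\lambda/\kappa)\le s\,v(s,\lambda)+(\kappa^{-1}-1)\,b.
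$$

Letting $\kappa\uparrow1$ gives $s\lambda\,\partial_\lambda v\le b$. By (6), $b\le s(v-V_+)$. This proves (9).

### D. Comparison with the thermal state

Fix $\lambda$, write $N=N(\lambda)$, and let $u(s)=N/(N+s)$. Then $u$ is positive and decreasing, and $(su)'=u^2$. By (1) and (8), the function $G(s)=\int_0^s(v-u)$ vanishes at both $0$ and $1$. It therefore attains its minimum on $[0,1]$ at some $s_0<1$. Either $s_0=0$ or $G'(s_0)=0$, so in both cases

$$
\int_0^{s_0}\partial_s(sv)\,ds=s_0v(s_0,\lambda)=s_0u(s_0)=\int_0^{s_0}u^2\,ds. \tag{10}
$$

On $[s_0,1]$, use $v^2-u^2\ge2uG'$ and integrate by parts:

$$
\int_{s_0}^1(v^2-u^2)\,ds\ge2u(1)\big(G(1)-G(s_0)\big)-2\int_{s_0}^1u'\,\big(G-G(s_0)\big)\,ds\ge0. \tag{11}
$$

Now integrate (9), using the bound $\partial_s(sv)$ below $s_0$ and the bound $v^2$ above it. By (8), (10), and (11),

$$
\varphi(N)-\lambda N'\varphi'(N)\ge\int_0^1u^2\,ds=\frac N{N+1}=\varphi(N)-N\varphi'(N).
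$$

Thus $\lambda N'\le N$, and $N(\lambda)/\lambda$ is nonincreasing.

Finally, suppose that $h(1)=g(x)$, and put $\Delta(\lambda)=h(\lambda)-g(\lambda x)$. Then

$$
\lambda\Delta'(\lambda)=\varphi(N(\lambda))-\varphi(\lambda x),
$$

which has the sign of the nonincreasing function $N(\lambda)/\lambda-x$. So $\Delta'$ can change sign only from positive to negative. We have $\Delta(1)=0$, and $\Delta(0^+)=0$ by (F1). Hence $\Delta\ge0$ on $(0,1]$. Since $\mathcal L_\kappa(\rho)=\rho_\kappa$, this proves (3) for $\kappa>0$. The case $\kappa=0$ is trivial. ∎

## Appendix B: Achievability Proof for Theorem 2

### A. A packing and covering lemma

Both parts of the lemma are coding statements of a known kind; see [20] for infinite-dimensional wiretap coding. Applying Jensen's inequality to the other codewords follows Hayashi [21] for covering, and Beigi and Gohari [22] for packing. The measurement is a single-resolvent relative of the decoder of Beigi and Tomamichel [23].

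**Lemma 3.** Let $x,y\ge0$, and let $c_1,\dots,c_J\sim\mathcal N(x)$ be independent, with $\frac1n\log J\to R$.

(a) If $R<g(x+y)-g(y)$, there is a POVM, determined by $c_1,\dots,c_J$, that identifies $i$ from $D(c_i)\tau_yD(c_i)^\dagger$ with expected error tending to zero.

(b) If $R>g(x)$, then $\mathbb E\,H\big(\frac1J\sum_i|c_i\rangle\langle c_i|\big)\ge ng(x)-o(1)$.

*Proof.* For a finite-rank projection $P$, set $P_i=D(c_i)PD(c_i)^\dagger$ and $S=\sum_iP_i$. Let $f$ be either function in (F3). Bounding $P_1$ by the identity and applying Jensen's inequality to the other terms gives

$$
\mathbb E[f(S)\mid c_1]\le f\big(1+J\,\mathbb EP_1\big). \tag{12}
$$

(a) Choose $\varepsilon>0$ with $R+\varepsilon<g(x+y)-g(y)$. Let $P$ project onto the eigenvalues of $\tau_y$ that are at least $\theta=e^{-n(g(y)+\varepsilon)}$. Put $\sigma=D(c_1)\tau_yD(c_1)^\dagger$ and $\tau=\mathbb E\sigma=\tau_{x+y}$. Then $\mathbb EP_1\le\tau/\theta$.

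Define $Q=2(1+S)^{-1}$ and $\Lambda_i=QP_iQ$. These operators sum to $4S(1+S)^{-2}\le1$, and the remaining outcome counts as an error. By (12),

$$
\mathbb E[Q\mid c_1]\ge1-Z,\qquad Z=\frac{J\tau}{2\theta+J\tau}\ge0.
$$

Every unit vector $\psi$ in the range of $P_1$ satisfies

$$
\langle\psi|\Lambda_1|\psi\rangle\ge\langle\psi|Q|\psi\rangle^2\ge2\langle\psi|Q|\psi\rangle-1.
$$

Apply this to the eigenvectors of $\sigma$ in that range, and count the other eigenvectors as errors. We obtain

$$
\mathbb E\operatorname{Tr}\sigma(1-\Lambda_1)\le\operatorname{Tr}\tau_y(1-P)+2\operatorname{Tr}\tau Z.
$$

By the law of large numbers, an eigenvalue of $\tau_w$ sampled according to $\tau_w$ equals $e^{-n(g(w)+o(1))}$ in probability. Taking $w=y$ and $w=x+y$ shows that both terms tend to zero. By symmetry, the same bound holds for every $i$.

(b) Take $P=|0\rangle\langle0|$, so that $\mathbb EP_1=\tau_x$. We have $H(S/J)\ge\log J-\frac1J\operatorname{Tr}S\log(1+S)$. By symmetry and (12), for $0<r<1$,

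$$
\mathbb EH(S/J)\ge\log J-\operatorname{Tr}\tau_x\log(2+J\tau_x)\ge ng(x)-\frac1r\Big(\frac2J\Big)^r\operatorname{Tr}\tau_x^{1-r}.
$$

The last step applies $\log(1+u)\le u^r/r$ with $u=2/(Jp)$ to each positive eigenvalue $p$ of $\tau_x$. Summing a geometric series,

$$
\operatorname{Tr}\tau_x^{1-r}=\big[(x+1)^{1-r}-x^{1-r}\big]^{-n}=e^{n(rg(x)+O(r^2))}.
$$

Since $R>g(x)$, the subtracted term tends to zero for a small fixed $r$. ∎

### B. Coding scheme

Fix $\beta$ and a corresponding rate pair in (4). Since $\mathcal C$ is closed, we may lower each positive rate slightly. We then choose $0<N<N_A$ so that each positive rate satisfies its bounds strictly with $N$ in place of $N_A$. A message of rate zero needs no decoding.

Alice uses a private string $L$ of rate $R_L$. If $R_1\le R_K$, take $R_L=0$. Otherwise, the second bound in (4) forces $\mu=1-\eta$, and the two bounds on $R_1$ allow us to choose $R_L\ge0$ with

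$$
g((1-\eta)\beta N)-R_K<R_L<g(\eta\beta N)-R_1. \tag{13}
$$

*1) Codebook construction.* Independently draw $t(m_0)\sim\mathcal N((1-\beta)N)$ and $q(m_1,\ell)\sim\mathcal N(\beta N)$ for all values $m_0,m_1,\ell$.

*2) Encoding.* Alice sends $|\alpha\rangle$, where

$$
\alpha=t(M_0)+q(M_1\oplus K,\,L).
$$

The key is truncated or padded with zeros to the length of $M_1$. The input constraint is enforced in step 5.

*3) Decoding and error analysis.* Averaged over $q$, a receiver of transmissivity $\lambda\in\{\eta,1-\eta\}$ sees $\tau_{\lambda\beta N}$ displaced by $\sqrt\lambda\,t(M_0)$. The function $g(\lambda N)-g(\lambda\beta N)$ is nondecreasing in $\lambda$, since its derivative is $[\varphi(\lambda N)-\varphi(\lambda\beta N)]/\lambda$. As $\lambda\ge\mu$, Lemma 3(a) applies with $x=\lambda(1-\beta)N$ and $y=\lambda\beta N$. Its POVM does not depend on $q$, so both receivers decode $M_0$ with vanishing expected error.

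Bob performs this measurement with the square roots of the POVM elements, and then undoes the displacement. Next, he applies Lemma 3(a) with $x=\eta\beta N$ and $y=0$. If $R_1>0$, then $R_1+R_L<g(\eta\beta N)$, so he recovers $(M_1\oplus K,L)$ and hence $M_1$. More precisely, if the two measurements separately have expected errors $\varepsilon_1$ and $\varepsilon_2$, then (F2) bounds his total expected error by $\varepsilon_2+2\sqrt{\varepsilon_1}\to0$.

*4) Secrecy analysis.* If $R_1\le R_K$, then $M_1\oplus K$ is independent of $(M_0,M_1)$, and the leakage is zero. Otherwise, put $x=(1-\eta)\beta N$. Given $M_0$, we may remove the displacement $\sqrt{1-\eta}\,t(M_0)$ from Eve's state without changing any entropy. The codebook average of the resulting state is $\tau_x$, so concavity gives

$$
\mathbb E\,H(E^n|M_0)\le ng(x).
$$

Given $M_1$ as well, this state is a uniform mixture of coherent states with independent $\mathcal N(x)$ amplitudes, one for each value of $(K,L)$. By (13), $R_K+R_L>g(x)$, so Lemma 3(b) gives

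$$
\mathbb E\,H(E^n|M_0,M_1)\ge ng(x)-o(1).
$$

Subtracting, $\mathbb E\,I(M_1;E^n|M_0)\to0$.

*5) Input constraint.* Let $F$ be the indicator of $|\alpha|^2>nN_A$. Over the random codebook, $\alpha\sim\mathcal N(N)$, so $\mathbb E\Pr(F=1)\to0$. We can therefore fix codebooks for which the sum of the error probability, the leakage, and $\Pr(F=1)$ tends to zero.

Let Alice send the vacuum whenever $F=1$. Every codeword now meets the constraint, and the error increases by at most $\Pr(F=1)$. Eve's new output is obtained from $(E^n,F)$ by a channel. The new leakage is thus at most

$$
I(M_1;E^n,F|M_0)\le I(M_1;E^n|M_0)+H(F)\to0.
$$

Every coherent-state code is also a general code, so this proves the direct part of both assertions of Theorem 2. ∎
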